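# ON THE MEMORY NEEDED BY DETERMINISTIC CORRECTION RULES FOR A MAJORITY NETWORK

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

When a single threshold element answers wrongly, it is clear which weights should be corrected. When the majority vote of $N$ threshold elements is wrong, one must first decide which elements to blame. Horibe [6, Theorem 3] proved that perceptron corrections of such a network terminate, in whatever order the stimuli are presented, provided that we are told which elements of a solution answer each stimulus correctly. It is natural to ask whether this information can be replaced by a rule which inspects the present weights and the present stimulus.

The classical candidate is the procedure of Ridgway and Nilsson, which corrects the erring elements that are nearest to being right [8], [13]. It has long been understood that procedures of this type can get stuck. The failure of particular procedures, however, does not exclude a cleverer one, especially if the network has spare elements and the rule has some memory of its own.

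In this paper we prove a lower bound for all deterministic rules which, like Horibe's algorithm, start from zero weights and add the signed stimulus to some of the erring elements. Let the stimuli be binary vectors of large length $n$. There is an absolute constant $c>0$ with the following property. If $N\le c\sqrt n$ and the rule has at most $cn^2$ bits of memory besides the weights, then it errs forever on a suitable sequence of stimuli from a classification which three elements can realize (Theorem 2). The order $n^2$ is exact, since $3n^2$ bits suffice for all such classifications when $N\ge3$. Neither determinism nor a restriction on $N$ can be dispensed with (Theorem 1).

The closest general results known to us are the memory lower bounds for linear prediction [3] and for convex feasibility [1]. They limit the number of passes or queries, and they count all of the storage. Here no limit is placed on time, and the weights are unbounded integers which the rule reads free of charge. The weights are quite capable of holding a description of the classification, and our main task is to choose stimuli which keep them from acquiring one.

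## 2. Formulation and definitions.

We use the network of [6]. A *classification* is a pair $(F^+,F^-)$ of disjoint subsets of $Q^n=\{0,1\}^n$. For $f\in Q^n$ put $\bar f=(f,-1)$. The *stimuli* of the classification are the elements of
$$G=\{\bar f;\ f\in F^+\}\cup\{-\bar f;\ f\in F^-\}.$$
The system consists of an odd number $N$ of *neurons*, and its *state* is $V=[v^1,\dots,v^N]$, where $v^j\in\mathbb R^{n+1}$. Neuron $j$ is *right* on $g$ if $v^j\cdot g>0$, and *wrong* otherwise. Let $I$ be the set of right neurons. The system *errs* on $g$ if $|I|<(N+1)/2$. Note that every state errs on at least one of $\bar f$ and $-\bar f$. A classification is *$N$-realizable* if some state with $N$ neurons errs on no element of $G$.

The initial state is $V=0$. At each error a set $J$ of wrong neurons is chosen, and $v^j$ is replaced by $v^j+g$ for $j\in J$. Horibe's algorithm chooses $(N+1)/2-|I|$ wrong neurons among those which are right on $g$ in a fixed realizing state.

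A *rule with $b$ bits* consists of a set of at most $2^b$ memory values $\mu$, an initial value, and a mapping
$$(V,\mu,g)\longmapsto(J,\mu').$$
The mapping is defined for every integer state $V$, every $\mu$, and every $g=\pm\bar f$. Here $\mu'$ is the next memory value, and $J$ is a set of wrong neurons, which is empty if the system does not err. The rule may depend on $n$ and $N$ in any manner, but not on the classification. It is *memoryless* if $b=0$, and *economical* if $|J|=(N+1)/2-|I|$ at every error. The Ridgway–Nilsson procedure, with unit increments and a fixed way of breaking ties, is memoryless and economical.

A rule *converges* on a classification if every infinite sequence from $G$ causes only finitely many errors. This is the conclusion of Horibe's theorem. Our problem is to find how many bits a rule needs in order to converge on all 3-realizable classifications.

For a vector $y$ we write $|y|$ for its Euclidean length. For a number or a vector $y$ we write $\|y\|$ for its Euclidean distance to the nearest integer point. Logarithms are to the base 2.

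## 3. Three ways to converge.

We first show what a lower bound cannot exclude. Consider sequences satisfying $v_{t+1}=v_t+g_t$ and $v_t\cdot g_t\le0$, where the $g_t$ belong to a finite set $G'$. Two facts about them are classical.

(N) *If some $\tilde v$ has $\tilde v\cdot g>0$ for all $g\in G'$, then the length of the sequence is bounded in terms of $G'$ and $v_0$* (Novikoff [9]).

(B) *In any case $|v_t|$ is bounded in terms of $G'$ and $v_0$* (the perceptron cycling theorem [2]).

Part (a) below is the familiar method of learning by enumeration. Part (b) uses the coding for defective memories of Kuznetsov and Tsybakov [7]. The idea of part (c) goes back to Rosenblatt [10].

THEOREM 1. *Let $n\ge2$, and let $N\ge3$ be odd.*

(a) *Some economical rule with $3n^2$ bits converges on every 3-realizable classification.*

(b) *If $N\ge42n^2$, then some memoryless rule, not necessarily economical, does so.*

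(c) *Suppose that at each error $J$ is drawn afresh, uniformly among the sets of $(N+1)/2-|I|$ wrong neurons. Then on any $N$-realizable classification and any stimulus sequence, the number of errors is finite with probability one.*

*Proof.* (a) The vectors $v$ with $v\cdot\bar f\ne0$ for all $f$ produce at most $2\sum_{i\le n}\binom{2^n-1}{i}\le2^{n^2}$ sign patterns on $Q^n$ (see [8]). Fix one vector for each pattern, and arrange all triples of these vectors in a cyclic list of length $L\le2^{3n^2}$. By a small perturbation, every 3-realizable classification is realized by a triple of the list.

The memory is a pointer into the list. Give each neuron a *teacher*: three neurons receive the vectors of the current triple, and the others receive $(0,\dots,0,1)$ and $(0,\dots,0,-1)$ in equal numbers. Suppose that the system errs on $g$.

If the current triple also errs on $g$, advance the pointer and correct any $(N+1)/2-|I|$ wrong neurons. Otherwise at least $(N+1)/2$ teachers are right on $g$. In this case keep the pointer, and correct $(N+1)/2-|I|$ wrong neurons whose teachers are right.

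The pointer never passes a realizing triple, so it eventually stops. After that, (N) applies to each neuron.

(b) Let each member of the current triple teach at least $(N-2)/3$ neurons. If the system errs and the triple does not, the number of wrong neurons with right teachers is at least
$$\tfrac23(N-2)-\tfrac12(N-1)\ge N/7.$$

There is a mapping $h:(\mathbb Z/2)^N\to\mathbb Z/L$ with the following property. For every $p\in(\mathbb Z/2)^N$ and every set $A$ of at least $N/7$ neurons, $h(p+1_J)$ takes all $L$ values as $J$ runs over the nonempty subsets of $A$. Indeed $L\le2^{N/14}$ and $N\ge168$, so a random mapping fails with probability at most
$$4^NL\exp\bigl(-(2^{N/7}-1)/L\bigr)<1.$$

Let $p$ consist of the last coordinates of $v^1,\dots,v^N$ modulo 2, and regard $h(p)$ as the pointer. Correcting $J$ changes $p$ to $p+1_J$. Thus we can advance the pointer by correcting wrong neurons when the triple errs. When the triple does not err, we can keep the pointer while correcting a nonempty set of wrong neurons with right teachers. Now argue as in (a).

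(c) Take the vectors of a realizing state as teachers. By (B), only finitely many states can occur. By (N), there is therefore a number $E$ such that $E$ successive corrections cannot all be confined to neurons with right teachers. Each correction is so confined with conditional probability at least $2^{-N}$. Hence the probability of at least $mE$ errors is at most $(1-2^{-NE})^m$. q.e.d.

## 4. Stimuli on a hyperplane.

From now on $n$ is sufficiently large. Our positive class will be the section of $Q^n$ by a hyperplane with exponentially large coefficients. Put
$$\alpha=1/400,\qquad R=2^{\lfloor\alpha^2n/4\rfloor}.$$
Call $w\in\{R+1,\dots,2R\}^n$ *good* if
$$\|sw\|\ge\alpha\sqrt n\qquad\text{whenever}\qquad 1/(16R)\le|s|\le1/2.$$
This is a condition of the "least common denominator" type of Rudelson and Vershynin [11].

LEMMA 1. *A uniformly random $w\in\{R+1,\dots,2R\}^n$ is good with probability tending to one.*

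*Proof.* Fix $s\in[1/(16R),1/2]$ and put $h=\lceil1/(32s)\rceil$. Then $h\le R/2$ and $\|sh\|\ge1/32$. So each pair $\{m,m+h\}$ with $R<m\le3R/2$ contains an integer $m'$ with $\|sm'\|\ge1/64$. Each integer lies in at most two pairs. Hence $\|sw_i\|\ge1/64$ with probability at least $1/4$. By Hoeffding's inequality, at least $n/8$ coordinates have this property, except with probability at most $e^{-n/32}$.

Apply this to the multiples of $1/(256R)$ in the interval. There are at most $128R$ of them, and $128Re^{-n/32}\to0$. Moving $s$ by at most $1/(256R)$ moves each $sw_i$ by at most $1/128$. Thus, with probability tending to one, $\|sw\|\ge\sqrt{n/8}/128\ge\alpha\sqrt n$ on the whole interval. q.e.d.

Let $w$ be good. Let $\theta$ be a most frequent value of $w\cdot f$ on $Q^n$, and put
$$H=\{f\in Q^n;\ w\cdot f=\theta\}.$$
For uniform $f\in Q^n$ the variance of $w\cdot f$ is at most $nR^2$. Chebyshev's inequality therefore gives
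$$|H|\ge\frac{2^n}{6R\sqrt n}.\tag{1}$$
For $|s|\le1/(16R)$ we have $|sw_i|\le1/8$, and so $\|sw\|\ge|s|R\sqrt n$. Together with goodness this gives
$$\int_{-1/2}^{1/2}e^{-\|sw\|^2/2}\,ds\le\frac{\sqrt{2\pi}}{R\sqrt n}+e^{-\alpha^2n/2}\le\frac3{R\sqrt n}.\tag{2}$$

Call $y\in\mathbb R^n$ *spread* if, for every real $\beta$, at most $C_0|H|/\sqrt n$ points $f\in H$ satisfy $|y\cdot f-\beta|\le n$. Here $C_0$ is a sufficiently large absolute constant. The next lemma describes the remaining vectors. Its proof adapts to $H$ the level set method of Halász [5] and the dissociated sets of Tao and Vu [12].

LEMMA 2. *If $y$ is not spread, then $y=\lambda w+u+e$, where $|\lambda|\le(|y|+n)/R$, the vector $u$ lies in the span of at most $\log n$ vectors from $\{0,\pm1\}^n$, and $|e_i|\le2n(n+1)$ for all $i$.*

*Proof.* Put $k=\lfloor\alpha^2n/16\rfloor$. Choose $\lambda$ to minimize the $k$-th largest of the numbers $|y_i-\lambda w_i|$. Denote the minimum by $A$, and put $y'=y-\lambda w$.

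*Case 1: $A\ge n$.* We show that $y$ is spread. The function
$$\delta(t)=\min_s\|ty+sw\|=\min_{|s|\le1/2}\|ty'+sw\|$$
is continuous, even and subadditive, and $\delta(0)=0$. We claim that, for an absolute constant $c_0>0$,
$$D:=\max_{0\le t\le1/n}\delta(t)\ge c_0\sqrt n.\tag{3}$$

We shall choose $t$ in $[0,\alpha/(4A)]$. Fewer than $k$ of the $|y_i'|$ exceed $A$, so every such $t$ has
$$\|ty'\|\le\sqrt k+\alpha\sqrt n/4\le\alpha\sqrt n/2.$$
By goodness, $\|ty'+sw\|\ge\alpha\sqrt n/2$ for $1/(16R)\le|s|\le1/2$. It remains to treat the smaller $s$, for which all $|sw_i|\le1/8$.

Suppose first that at least $k/2$ indices have $|y_i'|\ge4A/\alpha$. For uniform $t\in[0,\alpha/(4A)]$, each of them has $\|ty_i'\|\ge1/4$ with probability at least $1/4$. Choose $t$ so that at least $k/8$ of them do. Then $\|ty'+sw\|\ge\sqrt{k/8}/8$.

Otherwise take $t=\alpha/(16A)$. By the minimality of $A$, at least $k$ indices have $|ty_i'+sw_i|\ge tA=\alpha/16$. At least $k/2$ of these also have $|ty_i'|\le1/4$, and hence $|ty_i'+sw_i|\le3/8$. Thus $\|ty'+sw\|\ge(\alpha/16)\sqrt{k/2}$. This proves (3).

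Let $\chi(t)$ be the mean of $e^{2\pi it\,y\cdot f}$ over $H$. We write the condition $w\cdot f=\theta$ as a Fourier integral, and use (1) and $|\cos\pi x|\le e^{-4\|x\|^2}$. This gives
$$|\chi(t)|\le6R\sqrt n\int_{-1/2}^{1/2}e^{-4\|ty+sw\|^2}\,ds.$$
If $\|ty+s_0w\|=\delta(t)$, then $\|(s-s_0)w\|\le2\|ty+sw\|$ for all $s$. Consequently
$$4\|ty+sw\|^2\ge2\delta(t)^2+\tfrac12\|(s-s_0)w\|^2.$$
By (2) and periodicity in $s$, we obtain $|\chi(t)|\le18e^{-2\delta(t)^2}$.

For an integer $m\ge1$ let $E_m=\{t\in[0,1/n];\ \delta(t)\le m\}$. For each integer $l$ with $0\le l\le D/(3m)$, choose $t_l\in[0,1/n]$ with $\delta(t_l)=3ml$. On $t_l+E_m$ the function $\delta$ is within $m$ of $3ml$. These translates are therefore disjoint subsets of $[0,2/n]$, and $E_m$ has measure at most $6m/(Dn)$.

Esseen's inequality [4] states that, for a real random variable $X$ and $T>0$,
$$\sup_\beta\Pr(|X-\beta|\le T)\le CT\int_0^{1/T}|\mathbb E\,e^{2\pi itX}|\,dt,$$
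with $C$ absolute. The proportion of $f\in H$ with $|y\cdot f-\beta|\le n$ is thus at most
$$18Cn\sum_{m\ge1}e^{-2(m-1)^2}\frac{6m}{Dn}.$$
By (3) this is at most $C_0/\sqrt n$, so $y$ is spread.

*Case 2: $A<n$.* The set $S=\{i;\ |y_i'|>n\}$ has fewer than $k$ elements. Any $i\notin S$ shows that $|\lambda|\le(|y|+n)/R$.

Let $S_0\subset S$ be maximal such that the $2^{|S_0|}$ subset sums of the $y_l'$, $l\in S_0$, are pairwise more than $2n(n+1)$ apart. Then every $y_i'$ is within $2n(n+1)$ of a sum $\sum_{l\in S_0}z_{li}y_l'$ with $z_{li}\in\{0,\pm1\}$. For $i\in S-S_0$ this follows from maximality, and for the other $i$ it is clear. If $|S_0|\le\log n$, we have the required decomposition, with $u=\sum_l y_l'z_l$.

Suppose that $|S_0|>\log n$. If $f\in H$ and $|y\cdot f-\beta|\le n$, then $\sum_{i\in S}y_i'f_i$ is within $n(n+1)$ of $\beta-\lambda\theta$. Hence the coordinates of $f$ in $S-S_0$ determine those in $S_0$, and at most $2^{|S|}/n$ patterns occur on $S$.

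Deleting the coordinates in $S$ removes at most half of $\|sw\|^2$. Indeed, the loss is at most $4ks^2R^2$ when $|s|\le1/(16R)$, and at most $k/4$ in the remaining range. By Fourier inversion and (2), each pattern on $S$ has at most $3\cdot2^{n-|S|}/(R\sqrt n)$ extensions in $H$. By (1), at most $18|H|/n$ points occur in all. So $y$ is again spread. q.e.d.

## 5. On size of weights.

We shall have to count the states which occur, and for this we need a bound on the weights that is far smaller than $R$. Put
$$\omega=(w,\theta),\qquad d=\lfloor\log n\rfloor+1,\qquad K=n^{2d+2},\qquad W=K^{d+1},\qquad M=R/W.$$
Thus $\omega\cdot\bar f=w\cdot f-\theta$ and $\log W=O(\log^3n)$. The numbers $W$ and $M$ do not depend on $w$.

The next proof descends through subspaces, as does the proof of the cycling theorem [2]. Lemma 2 allows the descent to begin at dimension $d$ instead of $n+1$. We call a vector $v=(y,\beta)\in\mathbb R^{n+1}$ spread if $y$ is spread.

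LEMMA 3. *Let $v_0=0$ and $v_{t+1}=v_t+g_t$ for $0\le t<T$, where $g_t\in\{0,\pm1\}^{n+1}$. Suppose that each pair $(v,g)=(v_t,g_t)$ satisfies*
$$|\omega\cdot v|\le M,\qquad|\omega\cdot g|\le M,\qquad v\cdot g\le0,\qquad v\cdot g\le-n\ \text{ if }v\text{ is spread}.\tag{4}$$
*Then $|v_T|\le W$.*

*Proof.* Introduce the inner product
$$\langle x,x'\rangle=x\cdot x'+(\omega\cdot x)(\omega\cdot x')/M^2,$$
and denote its norm by $|x|_*$. Then $|x|\le|x|_*$. Under (4) we have
$$|g|_*^2\le n+2,\qquad\langle v,g\rangle\le v\cdot g+1\le1.\tag{5}$$
The symbol $\perp$ will always refer to the ordinary inner product.

Let $\mathcal U$ be the family of subspaces
$$U=\operatorname{span}(z_1,\dots,z_d)\cap h_1^\perp\cap\dots\cap h_s^\perp,\qquad s\ge0,\quad z_l,h_i\in\{0,\pm1\}^{n+1}.$$
Apply Cramer's rule to the matrix $(h_i\cdot z_l)$, whose entries are integers of modulus at most $n+1$. It shows that $U$ is spanned by integer vectors of length at most
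$$d\sqrt{n+1}\,\bigl(d(n+1)\bigr)^d\le n^{2d}.$$

Let $P_U$ be the projection with kernel $U^\perp$ which is orthogonal for $\langle\ ,\ \rangle$. If $g$ is an integer vector and $P_Ug\ne0$, then one of the spanning vectors $z$ has $|z\cdot P_Ug|=|z\cdot g|\ge1$. Therefore
$$|P_Ug|_*\ge n^{-2d}.\tag{6}$$

Put $\rho_r=K^{d+1-r}$ for $0\le r\le d$, so that $K\le\rho_r\le W$. We prove by induction on $t$ that $v=v_t$ satisfies
$$|v|_*\le W,\qquad|P_Uv|_*^2\le W^2-\rho_{\dim U}^2\quad\text{for all }U\in\mathcal U.\tag{7}$$
This holds for $v=0$. Assume it for $v=v_t$, and let $g=g_t$ and $v'=v+g$.

We begin with the second inequality. Suppose that it fails for $v'$ and some $U$ of dimension $r$, and write $P=P_U$. Then $Pg\ne0$, so $r\ge1$. Also
$$2\langle Pv',g\rangle-|Pg|_*^2=|Pv'|_*^2-|Pv|_*^2>0.$$
By (5) we have $|v'|_*^2\le W^2+n+4$. The assumed failure then gives $|v'-Pv'|_*^2\le\rho_r^2+n+4\le4\rho_r^2$. Hence
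$$0<\langle Pv',g\rangle=\langle v',g\rangle-\langle v'-Pv',g\rangle\le n+3+2\rho_r\sqrt{n+2}\le n\rho_r.$$

The subspace $U'=U\cap g^\perp$ belongs to $\mathcal U$ and has dimension $r-1$. The kernel of $P_{U'}$ is $U^\perp+\mathbb Rg=U^\perp+\mathbb R\,Pg$. In particular $P_{U'}v'=P_{U'}v$. By (6) and (7),
$$|Pv'|_*^2=|P_{U'}v|_*^2+\frac{\langle Pv',g\rangle^2}{|Pg|_*^2}\le W^2-K^2\rho_r^2+n^{4d+2}\rho_r^2\le W^2-\rho_r^2.$$
This is a contradiction, so the second inequality of (7) holds for $v'$.

We turn to the first inequality. If $v$ is spread, then (4) and (5) give
$$|v'|_*^2-|v|_*^2\le2(1-n)+n+2\le0.$$
If $v$ is not spread, apply Lemma 2, and adjoin $(0,\dots,0,1)$ to the spanning vectors found there. We obtain $U\in\mathcal U$ and a decomposition
$$v=\lambda\omega+u+e,\qquad u\in U,\quad|\lambda|M\le2,\quad|e|\le2n(n+1)\sqrt n.$$
For $x\in U^\perp$ we use $|\omega\cdot x|\le M|x|_*$ to get
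$$\langle v,x\rangle=\lambda\,\omega\cdot x+e\cdot x+(\omega\cdot v)(\omega\cdot x)/M^2\le(3+|e|)\,|x|_*\le n^3|x|_*.$$
The choice $x=v-P_Uv$ gives $|v-P_Uv|_*\le n^3$. Hence $|v'-P_Uv'|_*\le n^3+\sqrt{n+2}\le K$. By the inequality already proved for $v'$,
$$|v'|_*^2\le W^2-\rho_{\dim U}^2+K^2\le W^2.$$
q.e.d.

## 6. A non-convergence theorem.

We take $H$ as the positive class and the rest of $Q^n$ as the negative class. The negative points lie on both sides of the hyperplane. We shall see that a rule with few states must treat some nearby points from the two sides alike. By choosing between the sides we can then keep every neuron almost orthogonal to $\omega$, and Lemma 3 in turn keeps the number of states small.

THEOREM 2. *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$ and all odd $N\le c\sqrt n$. For every rule with at most $cn^2$ bits, there are a 3-realizable classification of $Q^n$ and an eventually periodic infinite sequence of its stimuli such that the system, started from $V=0$, errs at every presentation.*

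*Proof.* Take $c=\min(\alpha^2/16,\ 1/(2C_0))$, and fix the rule.

*Choice of the classification.* Put $\Delta=M/(2^{N+1}(n+1))$. Let $\Omega$ be the set of vectors of $\Delta\mathbb Z^{n+1}$ with all coordinates in $[0,2nR]$. Consider the following data: an integer state $V$ with entries in $[-W,W]$, a memory value $\mu$, two sets $X,J$ of neurons, and a vector $\omega'\in\Omega$. Let $Y(V,\mu,X,J,\omega')$ be the set of $f\in Q^n$ such that

(i) $|\omega'\cdot\bar f|\le(n+1)\Delta$;

(ii) $|v^j\cdot\bar f|>n$ for all $j\in X$;

(iii) $V$ errs on $-\bar f$, and the rule chooses $J$ at $(V,\mu,-\bar f)$.

These sets are defined without reference to $w$. Their number is at most
$$(2W+1)^{N(n+1)}\cdot2^{cn^2}\cdot4^N\cdot\bigl(2^{N+2}n(n+1)W+1\bigr)^{n+1}\le2^{cn^2+O(n^{3/2}\log^3n)}.$$

The convex hull of a subset of $Q^n$ has at most $2^{n+1}n!$ nonempty faces, counting the hull itself. This follows from a volume argument of Bárány (see [14]). If the hull has dimension $r$, project it injectively onto $r$ coordinates and triangulate it by its vertices. Each simplex has volume at least $1/r!$, so there are at most $r!$ simplices. Every face of the hull has the same affine span as a face of one of them.

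Now choose $w$ at random as in Lemma 1. If $x\mapsto w\cdot x$ is constant on a given face of dimension at least $n/2$, then $w$ lies in a given subspace of dimension at most $n/2$. A vector of that subspace is determined by a fixed set of at most $n/2$ coordinates, so this event has probability at most $R^{-n/2}$. The probability that it happens for some such face of some $\operatorname{conv}Y$ is at most
$$2^{cn^2-\alpha^2n^2/8+o(n^2)},$$
which tends to zero. We may therefore fix a good $w$ with the following property.

(F) *The function $x\mapsto w\cdot x$ is not constant on any face of dimension at least $n/2$ of any $\operatorname{conv}Y$.*

Define $\theta$, $H$ and $\omega$ as before, and put $F^+=H$ and $F^-=Q^n-H$. This classification is realized by the three vectors
$$(w,\ \theta-\tfrac12),\qquad(-w,\ -\theta-\tfrac12),\qquad(0,\dots,0,1).$$
Let $\omega'\in\Omega$ be obtained by rounding the coordinates of $\omega$ down to multiples of $\Delta$. Then every $f\in H$ satisfies (i), and every $f$ satisfying (i) has
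$$|\omega\cdot\bar f|\le2(n+1)\Delta=M/2^N.\tag{8}$$

*Choice of the stimuli.* For each set $J$ of neurons, let $a_J$ be the sum of $\omega\cdot g$ over the presentations so far at which the rule chose $J$. We maintain the following statement, which is true at the start.

(S) *Every $|a_J|$ is at most $M/2^N$, and every correction made so far to any neuron satisfied* (4).

Suppose that (S) holds, and let $V$ and $\mu$ be the present state and memory value. Then
$$|\omega\cdot v^j|=\Bigl|\sum_{J\ni j}a_J\Bigr|\le M\quad\text{for all }j.\tag{9}$$
By Lemma 3, applied to the corrections of each neuron, all entries of $V$ lie in $[-W,W]$.

Let $X$ be the set of $j$ for which $v^j$ is spread, and let $H'$ be the set of $f\in H$ satisfying (ii). By the definition of spread vectors,
$$|H'|\ge(1-NC_0/\sqrt n)\,|H|\ge|H|/2.$$

Suppose first that the system errs on $\bar f$ for some $f\in H'$. Present $g=\bar f\in G$. Since $\omega\cdot g=0$, no $a_J$ changes. The corrected neurons are wrong on $g$, so (4) follows from (ii) and (9). Thus (S) persists.

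Otherwise the system errs on $-\bar f$ for every $f\in H'$. These vectors are not in $G$, but the rule is defined on them. Hence $H'$ is covered by the $2^N$ sets $Y(V,\mu,X,J,\omega')$ as $J$ varies. Fix $J$ so that the corresponding set $Y$ satisfies, by (1),
$$|Y\cap H|\ge\frac{2^{n-N-1}}{6R\sqrt n}\ge2^{n/2}.$$
An affine subspace of dimension $r$ contains at most $2^r$ points of $Q^n$. So $Y\cap H$ has affine dimension at least $n/2$.

If $w\cdot f-\theta$ were nonnegative throughout $Y$, or nonpositive throughout $Y$, then $\operatorname{conv}(Y\cap H)$ would be a face of $\operatorname{conv}Y$ forbidden by (F). Therefore $\omega\cdot\bar f$ takes both positive and negative values on $Y$. Choose $f\in Y$ so that $g=-\bar f$ satisfies
$$\omega\cdot g\ne0,\qquad a_J\,(\omega\cdot g)\le0.$$
Then $f\in F^-$, so $g\in G$. Present $g$. By (iii) the system errs and the rule chooses $J$. By (8) and the choice of sign, the new value $a_J+\omega\cdot g$ has modulus at most $M/2^N$. The corrected neurons are wrong on $g$, so (4) follows from (ii), (8) and (9). Thus (S) persists in this case too.

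We have constructed an infinite sequence of errors along which only finitely many pairs $(V,\mu)$ occur. Some pair occurs twice. Since the rule is deterministic, the stimuli between the two occurrences can be repeated forever. q.e.d.

Combining Theorems 1 and 2, we obtain the answer to the problem of Section 2.

COROLLARY. *Let $n$ be sufficiently large, and let $N$ be odd with $3\le N\le c\sqrt n$. Then the least number of bits with which a rule converges on all 3-realizable classifications lies between $cn^2$ and $3n^2$. The same is true if only economical rules are admitted.*

Theorem 2 concerns arbitrary stimulus sequences, as does Theorem 3 of [6]. Our sequence need not present every element of $G$ infinitely often. If any initial pair $(V,\mu)$ is permitted, however, we may start on the cycle and retain only the stimuli of one period. The rule then fails under a periodic presentation of its entire training set. For memoryless rules, the range $c\sqrt n<N<42n^2$ is not decided here.
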